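\documentclass[10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[hidelinks]{hyperref}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\e}{\varepsilon}
\newcommand{\scal}[2]{\left\langle #1, #2 \right\rangle}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title[Complex Hanner's inequality for many matrices]{The best constant in complex Hanner's inequality for many matrices, $0<p\leq 4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that Hanner's inequality for Steinhaus sums fails in the Schatten class $S_p$ for every $0<p<4$, $p\neq 2$, already for three $2\times 2$ matrices. For $0<p\leq 4$, the best constant which restores it, uniformly in the number and size of the matrices, is $2^{p/2-1}/\Gamma(1+p/2)$. For $p\geq 4$, we prove the inequality with constant $1$ for scalar multiples of unitary matrices.
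\end{abstract}

\maketitle

\begin{footnotesize}
\noindent {\em 2020 Mathematics Subject Classification.} Primary 47B10; Secondary 26D15, 46B20, 60E15.

\noindent {\em Key words.} Schatten classes, Hanner's inequality, Steinhaus sums, $p$-concavity, moment comparison.
\end{footnotesize}

\section{Introduction and the main results}

Let $\xi,\xi_1,\xi_2,\dots$ be independent Steinhaus random variables, that is, uniform on the unit circle in $\C$. The complex Hanner inequality of Jenkins and Tkocz \cite{JT} asserts that for $p\geq 2$ and functions $f_1,\dots,f_n$ in $L_p$,
\begin{equation}\label{eq:JT}
\E\left\|\sum_{k=1}^n \xi_k f_k\right\|_p^p\leq \E\left|\sum_{k=1}^n \xi_k \|f_k\|_p\right|^p.
\end{equation}
They conjectured the reverse inequality for $1\leq p\leq 2$. With random signs in place of the $\xi_k$, the case $n=2$ is Hanner's theorem \cite{Ha}, and the case of arbitrary $n$ and $p\geq 3$ is due to Schechtman \cite{Sch}.

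It is natural to ask how much of this survives for \emph{matrices}. Throughout, $M_N$ is the space of complex $N\times N$ matrices, $|A|=(A^*A)^{1/2}$, $\|A\|_p=(\tr|A|^p)^{1/p}$ is the Schatten (quasi-)norm and $\|A\|_\infty$ is the operator norm. For two summands and random signs nothing is lost: Ball, Carlen and Lieb \cite{BCL} extended Hanner's inequality to matrices for $1\leq p\leq \frac43$ and $p\geq 4$, and Hein\"avaara \cite{H1,H2} for all $p\geq 1$ (see also \cite{KM}). When $p$ is an even integer, \eqref{eq:JT} holds for any number of matrices, by expanding the trace and applying H\"older's inequality to each term.

Our main result is that below $p=4$ both \eqref{eq:JT} and its reversal break down, by a factor which can be found exactly. Let
\[
K_p=\frac{2^{p/2-1}}{\Gamma(1+p/2)}.
\]
Since $\log K_p$ is strictly concave and vanishes at $p=2$ and $p=4$, we have $K_p<1$ for $0<p<2$ and $K_p>1$ for $2<p<4$.

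\begin{theorem}\label{thm:main}
Let $2\leq p\leq 4$. For all $n,N\geq 1$ and $A_1,\dots,A_n\in M_N$, we have
\begin{equation}\label{eq:main}
\E\left\|\sum_{k=1}^n \xi_k A_k\right\|_p^p\leq K_p\,\E\left|\sum_{k=1}^n \xi_k \|A_k\|_p\right|^p.
\end{equation}
For $0<p\leq 2$, the reverse inequality holds. In both cases $K_p$ is the best constant independent of $n$ and $N$, even for unitary matrices. For $0<p<4$, $p\neq 2$, it cannot be replaced by $1$ even when $n=3$ and $N=2$.
\end{theorem}

The closest earlier results that we know of concern $p=1$. The sharp noncommutative Khinchin inequality of Haagerup and Musat \cite{HM} implies $\E\|\sum\xi_kA_k\|_1\geq 2^{-1/2}(\sum\|A_k\|_1^2)^{1/2}$, and hence the reversal of \eqref{eq:main} with constant $2^{-1/2}=0.707\ldots$, whereas $K_1=\sqrt{2/\pi}=0.797\ldots$. Our extremal examples are complex combinations of anticommuting unitaries. These were used by Bri\"et, Regev and Saket \cite{BRS}, who computed their trace norm in their work on the noncommutative Grothendieck problem.

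The exponent $4$ is the exact threshold for unitary counterexamples.

\begin{theorem}\label{thm:unitary}
Let $p\geq 4$. For all $n,N\geq 1$ and $A_1,\dots,A_n\in M_N$, we have
\[
\frac1N\,\E\left\|\sum_{k=1}^n \xi_k A_k\right\|_p^p\leq \E\left|\sum_{k=1}^n \xi_k \|A_k\|_\infty\right|^p.
\]
In particular, \eqref{eq:JT} holds for scalar multiples of unitary matrices.
\end{theorem}

For functions, \eqref{eq:JT} is equivalent to a concavity statement, and this is how it is proved in \cite{JT}. For matrices the two part ways, because the concavity remains true.

\begin{theorem}\label{thm:concave}
Let $A_1,\dots,A_n\in M_N$. The function
\[
\phi(x)=\E\left\|\sum_{k=1}^n x_k^{1/p}\xi_kA_k\right\|_p^p,\qquad x\in\R_+^n,
\]
is concave when $p\geq 2$ and convex when $1\leq p\leq 2$. For every $0<p<1$, it is convex if $N=1$, but need not be convex if $N=2$.
\end{theorem}

The case $N=1$ is an ingredient of the proof of Theorem \ref{thm:main}. For $p\geq 2$ this case is the result of \cite{JT}, and for $1\leq p\leq 2$ it is the statement conjectured there.

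The next section contains the proofs. In the last one we discuss unconditional sequences, random signs, and general matrices for $p>4$, where we determine the best constant only up to a factor $1+O(1/p)$.

\section{Proofs}

\subsection{Overview}
We write $r=p/2$ and, for nonzero $a\in\R_+^n$,
\[
F_p(a)=\E\left|\sum_{k=1}^n a_k\xi_k\right|^p,\qquad \Theta_p(a)=F_2(a)^{2-r}F_4(a)^{r-1}.
\]
Note that $F_2(a)=\sum a_k^2$ and $F_4(a)=2\left(\sum a_k^2\right)^2-\sum a_k^4$.

Inequality \eqref{eq:main} and its reversal are obtained together, in three steps: 1) a variational argument, which replaces the matrices by the scalar quantity $\Theta_p$, 2) a sharp comparison of $\Theta_p$ with $F_p$, which is where $K_p$ appears, 3) a linearisation of $F_p$ by means of Theorem \ref{thm:concave}. The first two steps are carried out in the next two subsections. We then compute the Hessian of a trace function, which underlies Theorems \ref{thm:unitary} and \ref{thm:concave}, prepare two facts on circular means for Theorem \ref{thm:unitary}, and describe the examples. The last three subsections put these together.

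\subsection{Reduction to scalars}
Criticality of an extremal tuple of matrices is an operator identity, and we are free to test it on a single well chosen vector. The operator fourth moment which then appears is the one used in \cite{HM}.

\begin{lemma}\label{lm:reduction}
Let $2\leq p\leq 4$ and let $\lambda_1,\dots,\lambda_n>0$ be such that $\Theta_p(b)\leq\sum\lambda_kb_k^p$ for all nonzero $b\in\R_+^n$. Then for all $A_1,\dots,A_n\in M_N$,
\[
\E\left\|\sum_{k=1}^n\xi_kA_k\right\|_p^p\leq\sum_{k=1}^n\lambda_k\|A_k\|_p^p.
\]
For $0<p\leq 2$, the same holds with both inequalities reversed.
\end{lemma}

\begin{proof}
The ratio of the left hand side to the right hand side is a continuous, scale invariant function of a nonzero tuple of matrices. Let $c$ be its maximum in the first case and its minimum in the second, attained at $(B_1,\dots,B_n)$. The tuple of adjoints gives the same ratio, so we may assume that
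\begin{equation}\label{eq:normal}
\left\|\sum B_kB_k^*\right\|_\infty\leq\left\|\sum B_k^*B_k\right\|_\infty=1.
\end{equation}
Put $S=\sum\xi_kB_k$.

Let $D$ be Hermitian. For every matrix $X$ and every $p>0$,
\[
\frac{\dd}{\dd t}\Big|_{t=0}\|X(I+tD)\|_p^p=\frac{\dd}{\dd t}\Big|_{t=0}\tr\big(|X|(I+tD)^2|X|\big)^r=p\tr(|X|^pD),
\]
because for small $t$ the matrix in the middle is positive definite on the range of $|X|$ and vanishes on its orthogonal complement. Moreover, $\|X(I+tD)\|_p$ lies between $(1\pm|t|\|D\|_\infty)\|X\|_p$, which justifies differentiating under the expectation. The ratio at $(B_k(I+tD))_{k\leq n}$ has derivative zero at $t=0$. Since $D$ is arbitrary, we obtain
\begin{equation}\label{eq:EL}
\E|S|^p=c\sum_{k=1}^n\lambda_k|B_k|^p.
\end{equation}

Choose a unit vector $v$ with $\sum B_k^*B_kv=v$ and let $b_k$ be the Euclidean norm of $B_kv$, so that $\sum b_k^2=1$. The numbers $m_s=\E\scal{(S^*S)^sv}{v}$ are the moments of a probability measure on $[0,\infty)$, and $m_1=1$. Expanding,
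\[
\E(S^*S)^2=\Big(\sum_k B_k^*B_k\Big)^2+\sum_kB_k^*\Big(\sum_lB_lB_l^*\Big)B_k-\sum_k|B_k|^4.
\]
By \eqref{eq:normal} and $\scal{|B_k|^4v}{v}\geq b_k^4$, this gives $m_2\leq 2-\sum b_k^4=F_4(b)$.

If $1\leq r\leq 2$, we use \eqref{eq:EL}, H\"older's inequality, the hypothesis and Jensen's inequality to get
\[
c\sum\lambda_k\scal{|B_k|^pv}{v}=m_r\leq m_1^{2-r}m_2^{r-1}\leq\Theta_p(b)\leq\sum\lambda_kb_k^p\leq\sum\lambda_k\scal{|B_k|^pv}{v}.
\]
The last sum is positive because some $B_kv$ is nonzero, so $c\leq 1$. If $0<r\leq 1$, each of the four inequalities is reversed, and $c\geq 1$.
\end{proof}

\subsection{Moment comparison}
Let
\[
J(y)=J_0(2\sqrt y)=\E\cos(2\sqrt y\operatorname{Re}\xi)=\sum_{m=0}^\infty\frac{(-y)^m}{m!^2},\qquad y\geq 0.
\]
We use the following classical facts about the Bessel function $J_0$ (see \cite{W}). The first zero of $J$ is $y_*=1.445\ldots$, and $|J|<0.41$ on $[y_*,\infty)$. Moreover, $J(y)=\prod_m(1-y/z_m)$, where the zeros $z_m$ are positive and $\sum 1/z_m=1$. In particular, $0\leq J(y)\leq e^{-y}$ on $[0,y_*]$.

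\begin{lemma}\label{lm:bessel}
Let $y_1,\dots,y_n>0$, $u=\sum y_k$, $w=\frac12\sum y_k^2$ and $\kappa=w/u^2$. Then
\begin{equation}\label{eq:bessel}
\prod_{k=1}^nJ(y_k)\geq 1-\int_0^ue^{-(1-\kappa)t}\dd t=\frac{e^{-(1-\kappa)u}-\kappa}{1-\kappa}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: one factor.} For $n=1$, the claim is that $J(y)\geq 2e^{-y/2}-1$. For $y\geq\frac52$, the right hand side is less than $-0.42$. For $y\leq\frac52$, the Taylor bounds for the cosine and the exponential give
\[
J(y)\geq 1-y+\frac{y^2}{4}-\frac{y^3}{36}\geq 1-y+\frac{y^2}{4}-\frac{y^3}{24}+\frac{y^4}{192}\geq 2e^{-y/2}-1.
\]

\emph{Step 2: monotonicity.} The right hand side of \eqref{eq:bessel} equals $e^{-u}(1-L(u,w))$, where
\[
L(u,w)=\int_0^1ue^{u(1-s)}\big(e^{ws/u}-1\big)\dd s.
\]
As a function of $w\geq 0$, this is increasing, convex and zero at $0$, hence superadditive. We claim that it is also nondecreasing in $u$ on $[\sqrt{2w},\infty)$, that is, where $\kappa\leq\frac12$. With $z=ws/u=\kappa us$ and the bound $ze^z\leq(1+z)(e^z-1)$, we have
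\begin{align*}
\partial_uL&=\int_0^1e^{u(1-s)}\Big[\big(1+u(1-s)\big)(e^z-1)-ze^z\Big]\dd s\\
&\geq u\int_0^1(1-s-\kappa s)e^{u(1-s)}(e^z-1)\dd s
\geq ue^u\int_0^1s\Big(1-\frac32s\Big)\left(\int_{(1-\kappa)u}^ue^{-st}\dd t\right)\dd s.
\end{align*}
The function $s(1-\frac32s)$ has integral zero on $[0,1]$ and changes sign once, from positive to negative, while the inner integral decreases in $s$. Thus $\partial_uL\geq 0$.

\emph{Step 3: nonnegative factors.} Let $c_k=e^{y_k}J(y_k)$, so that our goal is $\prod c_k\geq 1-L(u,w)$. By Step 1, $1-\min\{c_k,1\}\leq L(y_k,y_k^2/2)$. If all the $c_k$ are nonnegative, Step 2 gives
\[
\prod c_k\geq\prod\min\{c_k,1\}\geq 1-\sum L(y_k,y_k^2/2)\geq 1-\sum L(u,y_k^2/2)\geq 1-L(u,w).
\]

\emph{Step 4: a negative factor.} If some $c_k$ is negative, the set $B=\{k:y_k>y_*\}$ has $m\geq 1$ elements. Define $u_B,w_B,\kappa_B$ as in the statement, using only the indices in $B$. For $k\notin B$ we have $0\leq c_k\leq 1$, so $\prod c_k\geq-\prod_{k\in B}|c_k|$. Since $L(u_B,w_B)\leq L(u,w)$, it is enough to show that
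\begin{equation}\label{eq:B}
-\prod_{k\in B}|J(y_k)|\geq 1-\int_0^{u_B}e^{-(1-\kappa_B)t}\dd t.
\end{equation}
If $m=1$, the index in $B$ is that of the negative factor, and this is Step 1. Let $m\geq 2$. The left hand side is at least $-0.41^m$. The right hand side decreases in each of $u_B$ and $\kappa_B$, and we have $u_B\geq 1.44m$ and $\kappa_B\geq\frac1{2m}$. Hence \eqref{eq:B} follows from
\[
(2m-1)\,0.41^m+2m\,e^{-1.44(m-1/2)}\leq 1.
\]
Both terms decrease in $m\geq 2$, and for $m=2$ they are less than $0.51$ and $0.47$.
\end{proof}

We pass from characteristic functions to moments as in Haagerup's work \cite{Haa}.

\begin{lemma}\label{lm:moments}
For nonzero $a\in\R_+^n$, we have $\Theta_p(a)\leq K_pF_p(a)$ when $2\leq p\leq 4$, and $\Theta_p(a)\geq K_pF_p(a)$ when $0<p\leq 2$.
\end{lemma}

\begin{proof}
There is equality for $p=2,4$. Assume that $\sum a_k^2=1$ and put $\mu=F_4(a)/2=1-\frac12\sum a_k^4$. Let $T=|\sum a_k\xi_k|^2$ and let $T'$ be an exponential random variable with mean $\mu$. Then $F_p(a)=\E T^r$ and
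\[
\Theta_p(a)/K_p=\Gamma(1+r)\mu^{r-1}=\mu^{-1}\E(T')^r.
\]
By rotational invariance and independence, $\E J(uT)=\prod J(a_k^2u)$ for $u>0$. Also, $\E J(uT')=e^{-\mu u}$. Lemma \ref{lm:bessel}, applied to the nonzero numbers among $a_k^2u$, says that
\[
\E[1-J(uT)]\leq\mu^{-1}\E[1-J(uT')].
\]
Since $\E T=\mu^{-1}\E T'$, this is equivalent to
\[
\E[J(uT)-1+uT]\geq\mu^{-1}\E[J(uT')-1+uT'].
\]
By scaling, there are positive constants $C_r$ such that for $t\geq 0$,
\[
C_rt^r=\begin{cases}\int_0^\infty\big(1-J(ut)\big)u^{-r-1}\dd u,&0<r<1,\\[2pt]
\int_0^\infty\big(J(ut)-1+ut\big)u^{-r-1}\dd u,&1<r<2.\end{cases}
\]
The integrands are nonnegative, so Tonelli's theorem finishes the proof.
\end{proof}

Lemma \ref{lm:moments} says that $q\mapsto F_q(a)/\Gamma(1+q/2)$ satisfies the log-concavity inequality at the three points $p,2,4$. For three even integers this is a result of Nayar and Oleszkiewicz \cite{NO}. For bounds on higher moments of Rademacher sums in terms of the second and the fourth, see \cite{GQ}.

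\subsection{Hessian}
Let $g$ be smooth on a neighbourhood of $[0,\infty)$ and let $f(s)=g(s^2)$. The function $G(X)=\tr f(|X|)=\tr g(X^*X)$ is smooth on $M_N$. Set
\[
Q_X(H)=\frac{\dd^2}{\dd t^2}\Big|_{t=0}G(X+tH).
\]
We have $Q_{UXV}(UHV)=Q_X(H)$ for unitary $U,V$, and invertible matrices are dense. So for the inequalities below it will be enough to consider positive diagonal $X$, for which we record a standard formula.

\begin{lemma}\label{lm:Hess}
Let $X=\operatorname{diag}(s_1,\dots,s_N)$ with $s_k>0$, and let $H^\pm=(H\pm H^*)/2$. Then
\[
Q_X(H)=\sum_{k,l}\Big(\alpha_{kl}|H^+_{kl}|^2+\beta_{kl}|H^-_{kl}|^2\Big),
\]
where
\[
\alpha_{kl}=\frac{f'(s_k)-f'(s_l)}{s_k-s_l},\qquad\beta_{kl}=\frac{f'(s_k)+f'(s_l)}{s_k+s_l},
\]
and a difference quotient at equal points means the derivative. The formula for $Q_X(iH)$ is the same, with $\alpha_{kl}$ and $\beta_{kl}$ interchanged.
\end{lemma}

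\begin{proof}
Put $g_k=g'(s_k^2)$ and $d_{kl}=(g_k-g_l)/(s_k^2-s_l^2)$. The Daleckii--Krein formula (see \cite[Chapter V]{Bh}) gives
\begin{align*}
Q_X(H)&=\sum_{k,l}d_{kl}|(XH+H^*X)_{kl}|^2+2\tr\big(g'(X^2)H^*H\big)\\
&=\sum_{k,l}\Big(d_{kl}\big|(s_k+s_l)H_{kl}^++(s_k-s_l)H^-_{kl}\big|^2+2g_l\big|H^+_{kl}+H^-_{kl}\big|^2\Big).
\end{align*}
The mixed term $\operatorname{Re}(H^+_{kl}\overline{H^-_{kl}})$ is antisymmetric in $k,l$ and has the symmetric coefficient $2(g_k+g_l)$, so it drops out. After symmetrisation, the coefficient of $|H^\pm_{kl}|^2$ is $g_k+g_l+(s_k\pm s_l)^2d_{kl}$. As $f'(s_k)=2s_kg_k$, these are $\alpha_{kl}$ and $\beta_{kl}$. Finally, $(iH)^\pm=iH^\mp$.
\end{proof}

\subsection{Circular means}
The first lemma is a one-sided form of \'Asgeirsson's mean value theorem (see \cite{Ho} for identities of this kind). We write $\Delta_z,\Delta_w$ for the Laplacians in the two variables of $\C^2$.

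\begin{lemma}\label{lm:asg}
If $u\colon\C^2\to\R$ is $C^2$ and $\Delta_zu\leq\Delta_wu$, then $\E u(\xi,0)\leq\E u(0,\xi)$.
\end{lemma}

\begin{proof}
We claim that for every $C^2$ function $u$,
\[
\E u(\xi,0)-\E u(0,\xi)=\frac14\int_0^1\!\!\int_0^1\E(\Delta_zu-\Delta_wu)\Big(\sqrt{st}\,\xi_1,\sqrt{(1-s)(1-t)}\,\xi_2\Big)\dd s\,\dd t.
\]
By approximation in $C^2$ on a compact set, it is enough to check this for monomials in $z,\bar z,w,\bar w$. Both sides vanish unless $u=|z|^{2k}|w|^{2l}$ with $k+l\geq 1$. For such $u$, both sides equal $1$ if $l=0$, and $-1$ if $k=0$. If $k,l\geq 1$, the left hand side is zero and, in terms of the beta function, the right hand side is $k^2\mathrm{B}(k,l+1)^2-l^2\mathrm{B}(k+1,l)^2=0$.
\end{proof}

The second is a convex counterpart of the monotonicity lemma \cite[Lemma 5]{JT}, and it starts from the same series expansion.

\begin{lemma}\label{lm:convex}
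Let $\rho\geq 1$ and let $Y$ be a rotationally invariant $\C$-valued random variable with $\E|Y|^{2\rho}<\infty$. Then $h(t)=\E|\sqrt t+Y|^{2\rho}$ is convex on $[0,\infty)$.
\end{lemma}

\begin{proof}
Conditioning on $|Y|$ and scaling, we may assume that $Y=\xi$. Then $h$ is continuous and it is $C^1$ on $(0,\infty)$, so the two sides of $t=1$ can be treated separately. By the binomial series and Parseval's identity, $h(t)=\sum_m\binom{\rho}{m}^2t^m$ for $t<1$, which is convex. For $t>1$ we have $h(t)=\sum_m\binom{\rho}{m}^2t^{\rho-m}$, and
\begin{align*}
h''(t)&=\rho(\rho-1)t^{\rho-2}\sum_{m=0}^\infty\binom\rho m\binom{\rho-2}{m}t^{-m}
=\rho(\rho-1)t^{\rho-2}\,{}_2F_1(-\rho,2-\rho;1;1/t)\\
&=\rho(\rho-1)t^{\rho-2}(1-1/t)^{2\rho-1}\,{}_2F_1(\rho+1,\rho-1;1;1/t),
\end{align*}
by Euler's transformation. The last series has nonnegative coefficients.
\end{proof}

\subsection{Anticommuting unitaries}
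Let $\gamma_1,\dots,\gamma_n\in M_N$ be Hermitian unitaries with $\gamma_k\gamma_l=-\gamma_l\gamma_k$ for $k\neq l$. Such matrices exist with $N=2^n$, and for $n=3$ we can take the Pauli matrices, with $N=2$. The following computation is made in \cite{BRS} for $p=1$.

\begin{lemma}\label{lm:clifford}
Let $z\in\C^n$, $\sigma=\sum|z_k|^2$ and $q=\sum z_k^2$. For every $p>0$,
\[
\frac1N\left\|\sum_{k=1}^nz_k\gamma_k\right\|_p^p=\frac12\Big(\sigma+\sqrt{\sigma^2-|q|^2}\Big)^r+\frac12\Big(\sigma-\sqrt{\sigma^2-|q|^2}\Big)^r.
\]
\end{lemma}

\begin{proof}
For $S=\sum z_k\gamma_k$, we have $S^2=qI$ and $S^*S+SS^*=2\sigma I$. Thus $T=S^*S$ satisfies $T^2=2\sigma T-|q|^2I$, and its eigenvalues are among $\sigma\pm\sqrt{\sigma^2-|q|^2}$. If these two numbers differ, their multiplicities are equal, because $\tr T=N\sigma$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:concave}}
Fix $\e>0$ and apply Lemma \ref{lm:Hess} to $f(s)=(s^2+\e)^{p/2}$. Then $\beta_{kl}>0$, and
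\[
\frac{sf''(s)}{f'(s)}=1+(p-2)\frac{s^2}{s^2+\e}
\]
lies between $1$ and $p-1$. We claim that so does $\alpha_{kl}/\beta_{kl}$, provided that $p\geq 1$ or $N=1$. If $s_k=s_l$, this ratio is the quantity just displayed, which covers $N=1$. If $s_k/s_l=e^{2u}$ with $u>0$, the mean value theorem gives $f'(s_k)/f'(s_l)=e^{2\eta u}$ with $\eta$ between $1$ and $p-1$. Hence
\[
\frac{\alpha_{kl}}{\beta_{kl}}=\frac{\tanh(\eta u)}{\tanh u}.
\]
For $\eta\geq 0$ this lies between $1$ and $\eta$, since $\tanh$ is increasing and concave on $[0,\infty)$. The claim follows.

For $p\geq 2$, the claim gives $\alpha_{kl}\leq(p-1)\beta_{kl}$ and $\beta_{kl}\leq(p-1)\alpha_{kl}$. Therefore, for all $X,H\in M_N$,
\begin{equation}\label{eq:Q}
Q_X(H)\leq(p-1)Q_X(iH).
\end{equation}
For $p\leq 2$, it gives $\alpha_{kl}\geq(p-1)\beta_{kl}$ and $\beta_{kl}\geq|\alpha_{kl}|\geq(p-1)\alpha_{kl}$, so \eqref{eq:Q} is reversed.

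The smooth function $\Phi(z)=\E G(\sum z_k\xi_kA_k)$ on $\C^n$ depends only on $|z_1|,\dots,|z_n|$. Fix $a\in(0,\infty)^n$ and $\tau\in\R^n$, and put $S=\sum a_k\xi_kA_k$ and $H=\sum\tau_ka_k\xi_kA_k$. Since $\Phi$ is constant along the curve $z_k(t)=a_ke^{it\tau_k}$, differentiating twice gives
\[
\E Q_S(iH)=\sum_{k=1}^na_k\tau_k^2\,\partial_k\Phi(a),
\]
where $\partial_k$ is the derivative in $\operatorname{Re}z_k$. Consequently, the second derivative of $\Phi$ at $t=0$ along the curve $z_k(t)=a_k(1+pt\tau_k)^{1/p}$ equals
\[
\E Q_S(H)-(p-1)\sum_{k=1}^na_k\tau_k^2\,\partial_k\Phi(a)=\E\big[Q_S(H)-(p-1)Q_S(iH)\big].
\]
In the variables $x_k=z_k^p$, this curve is an arbitrary line through an arbitrary point of $(0,\infty)^n$. So \eqref{eq:Q} and its reversal show that $\Phi(x_1^{1/p},\dots,x_n^{1/p})$ is concave or convex, as required. We let $\e\to0$ and extend to $\R_+^n$ by continuity.

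Finally, let $0<p<1$ and take the matrix units $e_{11},e_{12},e_{22}$ in $M_2$. The three phases can be removed by multiplying by diagonal unitaries on both sides, so
\[
\phi(x)=\left\|\begin{pmatrix}x_1^{1/p}&x_2^{1/p}\\0&x_3^{1/p}\end{pmatrix}\right\|_p^p.
\]
At $x=(\delta,1,\delta)$ with $0<\delta<1$, the singular values satisfy $s_1\geq 1\geq s_2$, so $\phi(x)\geq 1+(s_1s_2)^p=1+\delta^2$. On the other hand,
\[
\phi(2\delta,1,0)=\phi(0,1,2\delta)=\big(1+(2\delta)^{2/p}\big)^{p/2}=1+o(\delta^2)
\]
as $\delta\to0$. Thus $\phi$ is not convex.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:main}}
\emph{The inequalities.} We may assume that all $a_k=\|A_k\|_p$ are positive. The function $x\mapsto F_p(x_1^{1/p},\dots,x_n^{1/p})$ is $1$-homogeneous and, by Theorem \ref{thm:concave} with $N=1$, concave for $p\geq 2$ and convex for $0<p\leq 2$. A supporting hyperplane at $(a_k^p)_{k\leq n}$ provides numbers $\lambda_k$ such that $F_p(a)=\sum\lambda_ka_k^p$ and, for all $b\in\R_+^n$,
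\[
F_p(b)\leq\sum\lambda_kb_k^p\quad(p\geq 2),\qquad F_p(b)\geq\sum\lambda_kb_k^p\quad(p\leq 2).
\]
These numbers are positive. In the first case, take for $b$ the $k$th coordinate vector $e_k$. In the second, $\lambda_ka_k^p\geq F_p(a)-F_p(a-a_ke_k)$. This is positive because $\E|z+a_k\xi|^p>|z|^p$ for every $z\in\C$, by Jensen's inequality and the formula $\E\log|z+a_k\xi|=\log\max\{|z|,a_k\}$.

By Lemma \ref{lm:moments}, the numbers $K_p\lambda_k$ satisfy the hypothesis of Lemma \ref{lm:reduction}. Hence $\E\|\sum\xi_kA_k\|_p^p$ is at most $K_p\sum\lambda_ka_k^p=K_pF_p(a)$ when $2\leq p\leq 4$, and at least this quantity when $0<p\leq 2$.

\emph{Sharpness.} Take $A_k=\gamma_k$ and apply Lemma \ref{lm:clifford} with $z_k=\xi_k/\sqrt n$. Then $\sigma=1$ and $\E|q|^2=1/n$, so by bounded convergence
\[
\frac{1}{Nn^r}\,\E\left\|\sum_{k=1}^n\xi_k\gamma_k\right\|_p^p\xrightarrow[n\to\infty]{}2^{r-1}.
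\]
Since $\|\gamma_k\|_p^p=N$, the central limit theorem (with uniform integrability from Khinchin's inequality) gives
\[
\frac{1}{Nn^r}\,\E\left|\sum_{k=1}^n\xi_k\|\gamma_k\|_p\right|^p\xrightarrow[n\to\infty]{}\Gamma(1+r).
\]
The ratio of the two limits is $K_p$.

\emph{Three matrices.} Take $(A_1,A_2,A_3)=(\gamma_1,\delta\gamma_2,\delta\gamma_3)$, with the Pauli matrices and a small $\delta>0$. Let $\sigma=1+2\delta^2$. Let $s,t$ be uniform on $[0,2\pi]$ and let $\e$ be a random sign, all three independent. By Lemma \ref{lm:clifford},
\[
\E\left\|\sum\xi_kA_k\right\|_p^p=2\,\E(\sigma+V)^r,\qquad\E\left|\sum\xi_k\|A_k\|_p\right|^p=2\,\E(\sigma+W)^r,
\]
where
\[
V=2\delta\e\sqrt{\sin^2s+\sin^2t+\delta^2\sin^2(s-t)},\qquad W=2\delta\big(\cos s+\cos t+\delta\cos(s-t)\big).
\]
Both variables are uniformly $O(\delta)$, with mean $0$ and variance $4\delta^2+2\delta^4$. Furthermore,
\[
\E V^3=0,\quad\E W^3=12\delta^4,\quad\E V^4=20\delta^4+O(\delta^5),\quad\E W^4=36\delta^4+O(\delta^5).
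\]
Taylor's formula yields
\begin{align*}
\E(\sigma+W)^r-\E(\sigma+V)^r&=\left(12\binom r3+16\binom r4\right)\delta^4+O(\delta^5)\\
&=\frac{p^2(p-2)(p-4)}{24}\,\delta^4+O(\delta^5).
\end{align*}
For small $\delta$, this is negative when $2<p<4$ and positive when $0<p<2$. In both cases the inequality with constant $1$ is violated.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:unitary}}
We replace the matrices by scalars one at a time. Fix $\e>0$ and let $Z$ be a standard complex Gaussian random variable. Consider the radial functions on $\C$ of the form
\begin{equation}\label{eq:class}
f(\zeta)=\E|\zeta+Y+\e Z|^p,
\end{equation}
where $Y$ is bounded, rotationally invariant and independent of $Z$. For $w\in\C$, the function $f_w(\zeta)=\E f(\zeta+w\xi)$ is again of this form. We claim that for $X,A\in M_N$ and $a=\|A\|_\infty$,
\begin{equation}\label{eq:swap}
\E\tr f(|X+\xi A|)\leq\tr f_a(|X|).
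\end{equation}

The function $(s,w)\mapsto f_w(s)$ is smooth on $\R\times\C$ and even in $s$, so it is a smooth function of $(s^2,w)$ by Whitney's theorem \cite{Wh}. Therefore
\[
u(z,w)=\tr f_{aw}(|X+zA|)
\]
is smooth on $\C^2$. By Lemma \ref{lm:asg}, inequality \eqref{eq:swap} will follow from $\Delta_zu\leq\Delta_wu$.

Fix $z,w$, let $s_1,\dots,s_N$ be the singular values of $X+zA$, and put
\[
h(t)=(\Delta f_{aw})(\sqrt t)=p^2\,\E\big|\sqrt t+aw\xi+Y+\e Z\big|^{p-2}.
\]
Then $\Delta_wu=a^2\sum_kh(s_k^2)$. The function $h$ is nonnegative and, as $p\geq 4$, it is convex by Lemma \ref{lm:convex}. To bound $\Delta_zu=Q_{X+zA}(A)+Q_{X+zA}(iA)$, we may assume that $X+zA$ is positive and diagonal, and apply Lemma \ref{lm:Hess} to $f_{aw}$. This gives
\[
\Delta_zu=\sum_{k,l}(\alpha_{kl}+\beta_{kl})|A_{kl}|^2,\qquad\alpha_{kl}+\beta_{kl}=\frac{2s_kf_{aw}'(s_k)-2s_lf_{aw}'(s_l)}{s_k^2-s_l^2}.
\]
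The derivative of $t\mapsto2\sqrt tf_{aw}'(\sqrt t)$ is $h(t)$, so the last quotient is the mean of $h$ over the interval between $s_k^2$ and $s_l^2$. Every row and column of $A$ has Euclidean norm at most $a$. Hence, by convexity,
\[
\Delta_zu\leq\sum_{k,l}\frac{h(s_k^2)+h(s_l^2)}{2}|A_{kl}|^2\leq a^2\sum_kh(s_k^2)=\Delta_wu,
\]
which proves \eqref{eq:swap}. (This way of bounding a difference quotient is familiar from proofs of matrix Khinchin inequalities, see e.g. \cite{MJCFT}.)

Now start from \eqref{eq:class} with $Y=0$, for which $f(\zeta)\geq|\zeta|^p$. Applying \eqref{eq:swap} to $A_n,A_{n-1},\dots,A_1$ in turn, conditionally on the remaining variables, we arrive at
\[
\E\left\|\sum_{k=1}^n\xi_kA_k\right\|_p^p\leq N\,\E\left|\sum_{k=1}^n\xi_k\|A_k\|_\infty+\e Z\right|^p.
\]
It remains to let $\e\to0$.\hfill$\square$

\section{Concluding remarks}

\subsection{Basic sequences}
Following \cite{JT}, call a sequence $(x_k)$ in a complex Banach space \emph{$\C$-$1$-unconditional} if $\|\sum a_kx_k\|$ depends only on the moduli $|a_k|$. It has \emph{$p$-concavity constant $1$} if
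\[
\int_0^1\left\|\sum f_k(t)x_k\right\|^p\dd t\leq\left\|\sum\|f_k\|_px_k\right\|^p
\]
for all finite families of functions $f_k$ in $L_p$. It is shown in \cite{JT} that for $p\geq 2$, every normalised $\C$-$1$-unconditional sequence in $L_p$ has $p$-concavity constant $1$ and is dominated by the Steinhaus sequence with constant $1$. In the space $L_p(S_p)$ of functions on $[0,1]$ with values in the Schatten class, the first conclusion persists and the second can fail.

\begin{corollary}
Let $2\leq p<\infty$ and let $x_1,\dots,x_n$ be a $\C$-$1$-unconditional sequence of unit vectors in $L_p(S_p)$.

(i) Its $p$-concavity constant is $1$.

(ii) If $p\leq 4$, then for all $a_1,\dots,a_n\in\C$,
\[
\left\|\sum_{k=1}^n a_kx_k\right\|\leq K_p^{1/p}\left\|\sum_{k=1}^n a_k\xi_k\right\|_p,
\]
and no smaller constant works for all $n$ and all such sequences.
\end{corollary}

\begin{proof}
Theorems \ref{thm:main} and \ref{thm:concave} extend to $S_p$ by finite rank approximation. By unconditionality,
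\[
\left\|\sum a_kx_k\right\|^p=\int_0^1\E\left\|\sum|a_k|\xi_kx_k(t)\right\|_p^p\dd t.
\]
By Theorem \ref{thm:concave}, this is concave in $(|a_k|^p)_{k\leq n}$, so Jensen's inequality gives (i). For (ii), apply \eqref{eq:main} for each $t$, and then \eqref{eq:JT} to the functions $|a_k|\|x_k(\cdot)\|_p$. The sequences $x_k=N^{-1/p}\xi_k\gamma_k$ show sharpness.
\end{proof}

\subsection{Random signs}
Let $\e_1,\e_2,\e_3$ be independent random signs and take $(A_1,A_2,A_3)=(I,\delta\gamma_1,\delta\gamma_2)$, with the two real Pauli matrices. Their real span is the subspace of $S_p$ which was shown in \cite{H1} not to embed isometrically into $L_p$ for $p\neq 2$. The singular values of $\sum\e_kA_k$ are $1\pm\sqrt2\delta$, so
\[
\E\left|\sum\e_k\|A_k\|_p\right|^p-\E\left\|\sum\e_kA_k\right\|_p^p=8\binom p4\delta^4+O(\delta^6).
\]
Thus the real Hanner inequality for three matrices fails when $2<p<3$, and its reversal fails when $1<p<2$.

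\subsection{Missing range}
We do not know whether \eqref{eq:JT} holds for all $n$ and arbitrary matrices when $p>4$ is not an even integer, although Theorem \ref{thm:unitary} suggests that it does. It does hold with the constant $r/\lfloor r\rfloor=1+O(1/p)$.

To see this, write $r=m+\theta$ with $m=\lfloor r\rfloor$, put $a_k=\|A_k\|_p$ and let $\mu_j=F_{2j}(a)$. For even $q$, the map $(B_k)\mapsto\sum a_k\xi_kB_k$ from $\ell_\infty^n(S_q)$ to $L_q(S_q)$ has norm at most $F_q(a)^{1/q}$. Complex interpolation between $q=2m$ and $q=2m+2$ gives
\[
\E\left\|\sum\xi_kA_k\right\|_p^p\leq\mu_m^{1-\theta}\mu_{m+1}^\theta.
\]
By H\"older's inequality, $F_p(a)\geq\mu_m^{1+\theta}\mu_{m-1}^{-\theta}$. The sequence $\mu_j/j!$ is log-concave by \cite{NO}, so the ratio of these two bounds is
\[
\left(\frac{\mu_{m-1}\mu_{m+1}}{\mu_m^2}\right)^\theta\leq\left(1+\frac1m\right)^\theta\leq\frac rm.
\]

\begin{thebibliography}{99}

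\bibitem{BCL} K. Ball, E. A. Carlen, E. H. Lieb, Sharp uniform convexity and smoothness inequalities for trace norms. \emph{Invent. Math.} 115 (1994), 463--482.

\bibitem{Bh} R. Bhatia, \emph{Matrix analysis}. Springer, New York, 1997.

\bibitem{BRS} J. Bri\"et, O. Regev, R. Saket, Tight hardness of the non-commutative Grothendieck problem. \emph{Theory Comput.} 13 (2017), arXiv:1412.4413.

\bibitem{GQ} P. Gao, J. Qian, Fourth-moment geometry of Rademacher sums. arXiv:2608.17802.

\bibitem{Haa} U. Haagerup, The best constants in the Khintchine inequality. \emph{Studia Math.} 70 (1981), 231--283.

\bibitem{HM} U. Haagerup, M. Musat, On the best constants in noncommutative Khintchine-type inequalities. \emph{J. Funct. Anal.} 250 (2007), 588--624.

\bibitem{Ha} O. Hanner, On the uniform convexity of $L^p$ and $l^p$. \emph{Ark. Mat.} 3 (1956), 239--244.

\bibitem{H1} O. Hein\"avaara, Planes in Schatten-$3$. arXiv:2207.12812.

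\bibitem{H2} O. Hein\"avaara, Tracial joint spectral measures. \emph{Invent. Math.} 239 (2025).

\bibitem{Ho} L. H\"ormander, \'Asgeirsson's mean value theorem and related identities. \emph{J. Funct. Anal.} 184 (2001), 377--401.

\bibitem{JT} J. Jenkins, T. Tkocz, Complex Hanner's inequality for many functions. arXiv:2207.09122.

\bibitem{KM} R. Kumar, R. Meka, A non-commutative binomial theorem, extensions, and applications. arXiv:2611.33774.

\bibitem{MJCFT} L. Mackey, M. I. Jordan, R. Y. Chen, B. Farrell, J. A. Tropp, Matrix concentration inequalities via the method of exchangeable pairs. \emph{Ann. Probab.} 42 (2014), 906--945.

\bibitem{NO} P. Nayar, K. Oleszkiewicz, Khinchine type inequalities with optimal constants via ultra log-concavity. \emph{Positivity} 16 (2012), 359--371.

\bibitem{Sch} G. Schechtman, Two remarks on $1$-unconditional basic sequences in $L_p$, $3\leq p<\infty$. In: \emph{Geometric aspects of functional analysis}, Oper. Theory Adv. Appl. 77, Birkh\"auser, Basel, 1995, 251--254.

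\bibitem{W} G. N. Watson, \emph{A treatise on the theory of Bessel functions}. Second edition, Cambridge University Press, 1944.

\bibitem{Wh} H. Whitney, Differentiable even functions. \emph{Duke Math. J.} 10 (1943), 159--160.

\end{thebibliography}

\end{document}
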